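\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\VI}{V_{\mathrm I}}
\newcommand{\VR}{V_{\mathrm R}}
\newcommand{\VD}{V_{\mathrm{DL}}}
\newcommand{\QI}{Q_{\mathrm I}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Robustness in Production Function Estimation: Sharp Variance Bounds near Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doraszelski and Li modify the proxy variable estimator so that a failure of invertibility causes no first-order bias. We determine how much precision this protection must cost. We evaluate estimators of a parametric production function and law of motion near an economy with invertibility, Markov observables, and homoskedastic Gaussian shocks. We derive a variance bound for all estimators and attain it, under standard rate conditions, with history-dependent instruments. The bound exceeds its counterpart under invertibility by a factor of at most the reciprocal of a Kalman gain. This factor is sharp for every panel length and does not depend on the production function. In long stationary panels with $AR(1)$ productivity whose variance is at least that of the disturbance, the variance need at most double, whereas instruments from the previous period alone can cost an unbounded factor. A larger sharp factor applies relative to procedures that also omit the lead of capital from the first step.
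\end{abstract}

\section{Introduction}

Much of what is known about productivity and markups rests on production functions estimated by the methods of Olley and Pakes (1996), Levinsohn and Petrin (2003), and Ackerberg, Caves and Frazer (2015) (henceforth OP, LP, and ACF). These methods assume invertibility, meaning that productivity is a function of current observables. Unobserved demand shocks undermine this assumption, and Doraszelski and Li (2025a) (henceforth DL) reject it in two datasets.

DL also offer a repair. They place every instrument among the covariates of the first step and add a correction term to the moment condition in the second step. A failure of invertibility then disturbs the moment condition only at second order. Moreover, the estimator behaves as if the first step were known, and DL call it oracle efficient for this reason.

This notion of efficiency compares two versions of the same moment condition and leaves two questions open. Can another estimator give the same protection with a smaller variance? And how much does a researcher lose by buying the protection if invertibility holds after all?

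We answer both questions for a parametric production function and a parametric, possibly nonlinear, law of motion. The model consists of the usual conditional mean restrictions, and the first step may vary across periods. We compare estimators near a benchmark economy in which invertibility holds, the observables are Markov, and the shocks are homoskedastic and Gaussian. Three asymptotic variances are involved: the best variance $\VI$ if one relies on invertibility, the best variance $\VR$ if one guards against its failure, and the best variance $\VD$ of the DL procedure with instruments drawn from the previous period's observables. We make four contributions.

First, we show that no estimator improves on $\VR$ in the local minimax sense, even if the error in predicting productivity is only of order $N^{-1/2}$ in a sample of $N$ firms. This includes estimators that begin by testing invertibility. We also prove a converse to DL's bias correction. An asymptotically linear estimator avoids first-order bias only if its influence function is DL's moment function times an instrument, up to pure noise.

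Second, we attain $\VR$ under standard rate conditions. The optimal instrument is a recursively weighted sum over the firm's history. Using it requires no additional covariates in the first step.

Our third and main contribution is to bound the ratios of the three variances. We show that
\[
\VI\le \VR\le \VD\le \VI/K_T ,
\]
where $K_T$ is the last gain of a scalar Kalman filter. It depends only on the length of the panel, the variance ratio of the two shocks, and a lower bound on the absolute slope of the law of motion. It does not depend on the production function, the number of parameters, or the process for the inputs. For every panel length, a Cobb--Douglas economy with $AR(1)$ productivity has $\VR=\VI/K_T$. Thus no robust estimator has a better worst case than DL's.

This worst case places all identifying variation in the last period. In long stationary panels a smaller sharp constant applies to $\VR$, but not to $\VD$. Suppose productivity is $AR(1)$ with coefficient $\rho\in(0,1)$ and has the same variance as the disturbance to output. Then the worst-case limits are
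\[
\VR/\VI=2\qquad\text{and}\qquad \VD/\VI=1+\frac{1}{\sqrt{1-\rho^2}} .
\]
The gain from history-dependent instruments is therefore unbounded as $\rho\to1$.

Fourth, we consider the conventional procedure, which also omits the lead of capital from the first step. If the remaining observables are Markov and determine productivity, then the price of robustness relative to this procedure obeys a larger bound, which is again sharp.

In sum, near such benchmarks the form of DL's correction cannot be improved, its instruments can be, and the remaining cost is limited by explicit constants. Our results are local. They do not address the second-order bias that a large failure of invertibility causes under a nonlinear law of motion.

Section \ref{sec:setup} describes the model. Section \ref{sec:lower} gives the lower bound and Section \ref{sec:attain} attains it. Section \ref{sec:price} bounds the price of robustness, Section \ref{sec:lead} treats the lead of capital, and Section \ref{sec:conclusion} concludes.

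\section{Setup and DL procedure}\label{sec:setup}

We observe $N$ independent and identically distributed firms in periods $t=0,\dots,T$, where $T\ge1$, and suppress the firm index. Log output and productivity satisfy
\begin{equation}\label{eq:model}
q_t=f(k_t,v_t;\theta)+\omega_t+\eps_t,\qquad \omega_t=g(\omega_{t-1};\theta)+\xi_t ,
\end{equation}
where $k_t$ is capital and $v_t$ is the variable input. The data are $(q_t,x_t)_{t=0}^T$. As DL recommend, the observables $x_t=(k_{t+1},k_t,v_t,\dots)$ contain the lead of capital. A superscript denotes a history, so that $x^t=(x_0,\dots,x_t)$.

An \emph{economy} is a value of $\theta$ and a joint distribution of these variables such that
\begin{equation}\label{eq:timing}
\E[\eps_t\mid x^t,\omega^t]=0,\qquad \E[\xi_t\mid x^{t-1},\omega^{t-1}]=0 .
\end{equation}
Both restrictions hold if the shocks are unanticipated by the firm. The prediction error is $\zeta_t=\omega_t-\E[\omega_t\mid x_t]$, and the economy is \emph{invertible} if $\zeta_t=0$ for all $t$.

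We write $f_t(\theta)=f(k_t,v_t;\theta)$. A dot denotes the gradient in $\theta$ and a prime the derivative in $\omega$.

\begin{assumption}[smoothness]\label{as:smooth}
The parameter set $\Theta$ is a bounded, open, convex subset of a Euclidean space. The function $g$ is twice continuously differentiable in $(\omega,\theta)$, and $g'$ and all second derivatives are bounded. The function $f_t$ is twice continuously differentiable in $\theta$, with first and second derivatives bounded by some $B_t=B(k_t,v_t)$.
\end{assumption}

\paragraph{Benchmark.} Fix an economy with parameter $\theta^0$. With all derivatives evaluated at $\theta^0$, define
\[
\rho_t=g'(\omega_t),\qquad d_t=\E[\dot f_t\mid x^{t-1}]-\rho_{t-1}\dot f_{t-1}+\dot g(\omega_{t-1}).
\]

\begin{assumption}[benchmark]\label{as:bench}\leavevmode
\begin{enumerate}
\item $\omega_t=h_t(x_t)$ for some functions $h_t$.
\item $x_0,\dots,x_T$ is a Markov process, not necessarily stationary.
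\item Given $x^{t-1}$, $\xi_t$ is $N(0,\sigma_\xi^2)$. The $\eps_t$ are i.i.d.\ $N(0,\sigma_\eps^2)$ and independent of $x^T$. Both variances are positive.
\item $\omega_t$ and $B_t$ have finite fourth moments, and $\sum_t\E[d_td_t^\top]$ is nonsingular.
\end{enumerate}
\end{assumption}

We maintain both assumptions. Assumption \ref{as:bench} describes the point at which we evaluate estimators and is not imposed in estimation. Part (ii) says that the observables capture the firm's state. It implies that $d_t$ is a function of $x_{t-1}$. Expectations refer to the benchmark unless stated otherwise, and we set $s=\sigma_\xi^2/\sigma_\eps^2$.

\paragraph{DL procedure.} Step 1 estimates $e_t=\E[q_t\mid x_t]$. Step 2 applies GMM, with functions of $x_{t-1}$ as instruments, to
\[
m_t(\theta,e)=q_t-f_t(\theta)-g\big(e_{t-1}-f_{t-1}(\theta);\theta\big)-g'\big(e_{t-1}-f_{t-1}(\theta);\theta\big)(q_{t-1}-e_{t-1}).
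\]
At the benchmark and the true values, this equals $m_t=\xi_t+\eps_t-\rho_{t-1}\eps_{t-1}$.

The object of interest is $c^\top\theta$ for a fixed $c\neq0$. An \emph{instrument} is a sequence $a=(a_1,\dots,a_T)$ in which $a_t$ is a square-integrable function of $x^{t-1}$. We set $a_0=a_{T+1}=0$. An instrument is \emph{memoryless} if each $a_t$ is a function of $x_{t-1}$, and \emph{normalized} if
\[
\sum_t\E[a_td_t]=c .
\]
The influence function of DL's estimator of $c^\top\theta$ is $\sum_ta_tm_t$ for a normalized memoryless $a$, which is determined by the GMM instruments and the weighting matrix.

\paragraph{Three variances.} Rearranging gives
\[
\sum_{t=1}^Ta_tm_t=\sum_{t=1}^Ta_t\xi_t+\sum_{t=0}^T(a_t-\rho_ta_{t+1})\eps_t .
\]
The terms on the right are mutually orthogonal, so the variance is $\sigma_\eps^2Q(a)$ for the first of the two quadratic forms
\begin{align*}
Q(a)&=s\sum_{t=1}^T\E[a_t^2]+\sum_{t=0}^T\E\big[(a_t-\rho_ta_{t+1})^2\big],\\
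\QI(a)&=s\sum_{t=1}^T\E[a_t^2]+\sum_{t=0}^T\E\big[\E[a_t-\rho_ta_{t+1}\mid x_t]^2\big].
\end{align*}
Minimizing over normalized instruments, define
\[
\VI=\sigma_\eps^2\min\QI(a),\qquad \VR=\sigma_\eps^2\min Q(a),\qquad \VD=\sigma_\eps^2\min_{a\text{ memoryless}}Q(a).
\]
The constraint sets are closed, affine, and nonempty by Assumption \ref{as:bench}(iv), and both forms are equivalent to $\sum_t\E[a_t^2]$. Hence the minimizers exist, are unique, and are linear in $c$. Clearly $0<\VI\le\VR\le\VD$. The variance $\VD$ credits the DL procedure with the best possible period-specific functions of $x_{t-1}$.

\section{Failure of invertibility and lower bound on variance}\label{sec:lower}

We first construct economies near the benchmark. Take a vector $\delta$ and bounded functions $\chi_t$ of $x^t$, and define
\begin{equation}\label{eq:score}
\begin{gathered}
\phi_t=\chi_t+\delta^\top\dot f_t,\qquad \alpha_t=\delta^\top d_t-\E[\phi_t\mid x^{t-1}]+\rho_{t-1}\phi_{t-1},\\
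S=\sum_{t=1}^T\frac{\alpha_t\xi_t}{\sigma_\xi^2}+\sum_{t=0}^T\frac{\phi_t\eps_t}{\sigma_\eps^2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:path}
For all small $|\tau|$ there is an economy with parameter $\theta_\tau=\theta^0+\tau\delta$, productivity $h_t(x_t)+\tau\chi_t$, and i.i.d.\ $N(0,\sigma_\eps^2)$ disturbances independent of $x^T$, with the following property. For every real $r$ and $\tau=r/\sqrt N$, the log likelihood ratio of the sample against the benchmark is, under the benchmark,
\begin{equation}\label{eq:lan}
\frac{r}{\sqrt N}\sum_{i=1}^NS_i-\frac{r^2}{2}\E[S^2]+o_P(1).
\end{equation}
\end{lemma}

Appendix \ref{app:lower} contains the proof. We call this family of economies a \emph{path}. Each of them satisfies \eqref{eq:model} and \eqref{eq:timing} exactly, and $|\zeta_t|\le2|\tau|\sup|\chi_t|$. If each $\chi_t$ is a function of $x_t$, then they are all invertible and we speak of an \emph{invertible path}.

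\begin{theorem}[lower bound]\label{thm:lower}
For every $V<\VR$ there are a path and a finite $L$ such that every estimator $\hat\vartheta_N$ satisfies, for some real $r$ and $\tau=r/\sqrt N$,
\[
\limsup_{N\to\infty}\E_\tau\big[\min\{N(\hat\vartheta_N-c^\top\theta_\tau)^2,L\}\big]>V .
\]
If $V<\VI$, then the path can be taken to be invertible.
\end{theorem}

\begin{proof}
We use the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) in the following form. Suppose \eqref{eq:lan} holds with $\E[S^2]>0$. Take the maximum of the displayed risk over a finite set of values of $r$, then the lower limit in $N$, and then the supremum over finite sets. The result is at least $\E[\min\{Z^2,L\}]$, where $Z\sim N(0,(c^\top\delta)^2/\E[S^2])$. It therefore suffices to find paths for which $(c^\top\delta)^2/\E[S^2]$ approaches $\VR$, and invertible paths for which it approaches $\VI$.

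Let $V^*$ be either of these and $a^*$ its minimizer. Put $b_t=a^*_t-\rho_ta^*_{t+1}$ for $\VR$ and $b_t=\E[a^*_t-\rho_ta^*_{t+1}\mid x_t]$ for $\VI$. The derivative of the objective at $a^*$ vanishes in every direction $a$ with $\sum_t\E[a_td_t]=0$. Hence there is a multiplier $\delta$ such that, for every instrument $a$,
\[
\sigma_\xi^2\sum_t\E[a^*_ta_t]+\sigma_\eps^2\sum_t\E[b_t(a_t-\rho_ta_{t+1})]=\delta^\top\sum_t\E[a_td_t].
\]
Taking $a=a^*$ gives $c^\top\delta=V^*$. Because $a$ is arbitrary, we also have
\begin{equation}\label{eq:foc}
\sigma_\xi^2a_t^*=\delta^\top d_t-\sigma_\eps^2\big(\E[b_t\mid x^{t-1}]-\rho_{t-1}b_{t-1}\big).
\end{equation}
Set $\chi_t=\sigma_\eps^2b_t-\delta^\top\dot f_t$. Then \eqref{eq:score} and \eqref{eq:foc} give $S=\sum_ta^*_t\xi_t+\sum_tb_t\eps_t$. Thus $\E[S^2]=V^*$ and $(c^\top\delta)^2/\E[S^2]=V^*$.

This $\chi_t$ is square-integrable, and it is a function of $x_t$ in the case of $\VI$. Its truncations are bounded and converge to it in $L_2$. Since $S$ is continuous in $\chi$ with respect to $L_2$, they give the required paths.
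\end{proof}

The disturbances along a path are independent of everything else and have a fixed distribution. Knowing this distribution or using lagged output as an instrument therefore does not lower the bound.

The next theorem describes what an estimator gives up if its variance at the benchmark is below $\VR$. Suppose that, under the benchmark,
\[
\sqrt N(\hat\vartheta_N-c^\top\theta^0)=N^{-1/2}\sum_i\psi_i+o_P(1),
\]
where $\psi$ has mean zero and finite variance. The sums $\sum_ta_t\xi_t+\sum_tb_t\eps_t$, with $a$ an instrument and $b_t$ a square-integrable function of $x^t$, form a closed subspace of $L_2$. Projecting $\psi$ on it and setting $w_t=b_t-a_t+\rho_ta_{t+1}$ gives
\begin{equation}\label{eq:decomp}
\psi=\sum_{t=1}^Ta_tm_t+\sum_{t=0}^Tw_t\eps_t+\psi^\perp ,
\end{equation}
where $\psi^\perp$ is orthogonal to the subspace. Let $\|w\|^2=\sum_t\E[w_t^2]$.

\begin{theorem}[necessity of DL's correction]\label{thm:necessity}
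Along a path with $\tau=r/\sqrt N$, $\sqrt N(\hat\vartheta_N-c^\top\theta_\tau)$ converges to $N(r\cdot\mathrm{bias},\E[\psi^2])$, where
\begin{equation}\label{eq:bias}
\mathrm{bias}=\delta^\top\Big(\sum_t\E[a_td_t]-c\Big)+\sum_t\E[w_t\phi_t].
\end{equation}
\begin{enumerate}
\item The bias is zero on all invertible paths if and only if $a$ is normalized and $\E[w_t\mid x_t]=0$ for all $t$.
\item It is zero on all paths if and only if $a$ is normalized and $w=0$.
\item Under the conditions in (i), the supremum of the bias over paths with $\sum_t\E[\Var(\chi_t\mid x_t)]\le1$ is $\|w\|$, and
\[
\sqrt{\E[\psi^2]}+\sigma_\eps\|w\|\ge\sqrt{\VR}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:lan} and Le Cam's third lemma, the limit is normal with $\mathrm{bias}=\E[\psi S]-c^\top\delta$. By orthogonality,
\[
\E[\psi S]=\sum_t\E[a_t\alpha_t]+\sum_t\E[(a_t-\rho_ta_{t+1}+w_t)\phi_t].
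\]
After substituting for $\alpha_t$, the terms that contain both $a$ and $\phi$ cancel. This gives \eqref{eq:bias}.

Set $\delta=0$. Zero bias for all bounded functions $\chi_t$ of $x_t$ is equivalent to $\E[w_t\mid x_t]=0$, and zero bias for all bounded functions of $x^t$ is equivalent to $w_t=0$. In either case $\E[w_t\dot f_t]=0$, so varying $\delta$ gives (i) and (ii).

Under (i), the bias is $\sum_t\E[w_t(\chi_t-\E[\chi_t\mid x_t])]$. The Cauchy--Schwarz inequality and truncations of $w$ show that its supremum is $\|w\|$. Finally, $\sum_ta_tm_t=(\psi-\psi^\perp)-\sum_tw_t\eps_t$ has standard deviation at least $\sqrt{\VR}$, and the triangle inequality completes (iii).
\end{proof}

The term $\sum_tw_t\eps_t$ correlates the residual from step 1 with lagged observables. DL use moments of this kind to test invertibility. An estimator can have variance below $\VR$ only by using them in estimation. Part (iii) shows that every reduction in the standard deviation obtained in this way brings a proportional worst-case bias per unit of prediction error.

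\section{Modification of DL instruments}\label{sec:attain}

By Theorem \ref{thm:necessity}, the only room for improvement lies in the instruments. Set $\pi_T=1$ and $D_T=d_T$, and define recursively
\begin{gather*}
H_t=s+\rho_{t-1}^2+\E[\pi_t\mid x_{t-1}],\qquad \lambda_{t-1}=\rho_{t-1}/H_t,\qquad \pi_{t-1}=1-\rho_{t-1}\lambda_{t-1},\\
D_t=d_t+\E[\lambda_tD_{t+1}\mid x_{t-1}]\quad(t<T).
\end{gather*}
By induction, $0<\pi_t\le1$ and $H_t\ge s$.

\begin{proposition}\label{prop:opt}
Let $J=\sum_t\E[D_tD_t^\top/H_t]$, $A_0=0$, and
\begin{equation}\label{eq:opt}
A_t=\lambda_{t-1}A_{t-1}+D_t/H_t .
\end{equation}
Then $\VR=\sigma_\eps^2c^\top J^{-1}c$, and the minimizer is $a_t=c^\top J^{-1}A_t$.
\end{proposition}

\begin{proof}
For an instrument $a$, let $\check a_t=a_t-\lambda_{t-1}a_{t-1}$. This is a bijection of the set of instruments. Expanding the square gives
\[
\E[H_t\check a_t^2]=\E\big[sa_t^2+(a_{t-1}-\rho_{t-1}a_t)^2+\pi_ta_t^2-\pi_{t-1}a_{t-1}^2\big].
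\]
Summing over $t$ yields $Q(a)=\sum_t\E[H_t\check a_t^2]$. The recursion for $D_t$ yields $\sum_t\E[a_td_t]=\sum_t\E[\check a_tD_t]$. The matrix $J$ is nonsingular, because $\delta^\top D_t=0$ for all $t$ implies $\delta^\top d_t=0$ for all $t$. The resulting weighted least-norm problem is solved by $\check a_t=c^\top J^{-1}D_t/H_t$.
\end{proof}

The instrument \eqref{eq:opt} depends on the entire history. DL's procedure could accommodate it by placing that history among the covariates of step 1, at the cost of a regression whose dimension grows with $T$. Under \eqref{eq:timing} this is unnecessary.

Split the firms into two equal halves. On one half, compute a preliminary estimate $\tilde\theta\in\Theta$, estimates $\hat e_t$ from step 1, and estimated instruments $\hat A_t$, which are functions of $x^{t-1}$ of the same dimension as $\theta$. Put
\[
\hat h_t=\hat e_t-f_t(\tilde\theta),\qquad \hat\rho_t=g'(\hat h_t;\tilde\theta),\qquad \hat G_t=\dot f_t(\tilde\theta)-\hat\rho_{t-1}\dot f_{t-1}(\tilde\theta)+\dot g(\hat h_{t-1};\tilde\theta).
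\]
On the other half, compute
\begin{equation}\label{eq:onestep}
\tilde\theta+\Big(\sum_i\sum_{t=1}^T\hat A_t\hat G_t^\top\Big)^{-1}\sum_i\Big(\sum_{t=1}^T\hat A_tm_t(\tilde\theta,\hat e)+\sum_{t=0}^T\hat W_t(q_t-\hat e_t)\Big).
\end{equation}
Exchange the halves and let $\hat\theta$ be the average of the two results. The robust estimator sets $\hat W_t=0$. Other functions $\hat W_t$ of $x^t$, also computed on the first half, serve only to attain $\VI$.

In the next theorem, all quantities refer to the economy that generates the sample. The norms $\|\cdot\|_p$ are $L_p$ norms with the first half held fixed.

\begin{theorem}[attainment]\label{thm:attain}
Consider a sequence of economies and vector instruments $A_t$, indexed by $N$. Let $G_t=\dot f_t-\rho_{t-1}\dot f_{t-1}+\dot g(\omega_{t-1})$ and $M=\sum_t\E[A_tG_t^\top]$. Suppose that:
\begin{enumerate}
\item The fourth moments of $\omega_t$ and $B_t$, the variances of $\eps_t$ and $\xi_t$ given the conditioning variables in \eqref{eq:timing}, and $M^{-1}$ are uniformly bounded, and $|A_t|^2$ is uniformly integrable.
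\item For both halves, $|\tilde\theta-\theta|+\|\hat h_t-\omega_t\|_4=o_P(N^{-1/4})$ and $\|\hat A_t-A_t\|_2=o_P(1)$.
\item Either $\hat W_t=W_t=0$, or the economies are invertible and there are functions $W_t$ of $x^t$ with $\E[W_t\mid x_t]=0$, $\|W_t\|_2$ bounded, $\|\hat W_t-W_t\|_2=o_P(N^{-1/4})$, and $\|W_t(\hat e_t-e_t)\|_2=o_P(1)$ for both halves.
\end{enumerate}
Then
\[
\sqrt N(\hat\theta-\theta)=\frac{M^{-1}}{\sqrt N}\sum_{i=1}^N\Big(\sum_tA_t(\xi_t+\eps_t-\rho_{t-1}\eps_{t-1})+\sum_tW_t\eps_t\Big)+o_P(1),
\]
and the summands have mean zero.
\end{theorem}

Appendix \ref{app:attain} contains the proof. Because $|\hat h_t-\omega_t|\le|\hat e_t-e_t|+|\zeta_t|+B_t|\tilde\theta-\theta|$, the robust estimator tolerates prediction errors with $\|\zeta_t\|_4=o(N^{-1/4})$. Its instruments need only be consistent.

At the benchmark, $M=\sum_t\E[A_td_t^\top]$. The instrument \eqref{eq:opt} therefore gives $c^\top\hat\theta$ the variance $\VR$, and by Theorem \ref{thm:necessity} its limit is $N(0,\VR)$ along every path. To attain $\VI$ along invertible paths, write the minimizer for $\VI$ as $c^\top A_t$ and take
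\[
W_t=\E[A_t-\rho_tA_{t+1}\mid x_t]-(A_t-\rho_tA_{t+1}).
\]
Under the stated rate conditions, both bounds in Theorem \ref{thm:lower} are thus tight.

\paragraph{Related literature.} Taken separately, $\VI$ and $\VR$ are bounds of a familiar kind. Chamberlain (1992) and Ai and Chen (2012) derive efficiency bounds for sequential moment restrictions. Ackerberg, Chen, Hahn and Liao (2014) study efficient two-step GMM and apply it to production functions under invertibility. In that setting, Hahn, Liao and Ridder (2021) derive the influence function of the OP estimator and Arga\~naraz (2025) constructs orthogonal moments.

Proposition \ref{prop:opt} is a state-dependent version of the forward filtering of Hayashi and Sims (1983), Keane and Runkle (1992), and Chamberlain (1992). The sample splitting in Theorem \ref{thm:attain} follows Chernozhukov et al.\ (2018). Reading local bias from an influence function, as in Theorem \ref{thm:necessity}, is the approach of Andrews, Gentzkow and Shapiro (2017) and Armstrong and Koles\'ar (2021).

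If $g$ is linear, then $m_t(\theta,e)$ is the quasi-differenced residual of the dynamic panel approach (Blundell and Bond 2000), whose merits relative to proxy variables ACF discuss. Doraszelski and Li (2025b) and Utamaru (2026) obtain identification under other assumptions on productivity, and the former point to a tradeoff between robustness and efficiency. To our knowledge, earlier work does not give sharp limits on how far apart the bounds with and without invertibility can be. We turn to this question next.

\section{Price of robustness}\label{sec:price}

Let $\rho\ge0$ be any number such that $|\rho_t|\ge\rho$ almost surely for all $t$. Define
\begin{equation}\label{eq:kalman}
\Gamma_1=s+\rho^2,\quad \Gamma_{t+1}=s+\frac{\rho^2\Gamma_t}{1+\Gamma_t},\qquad\quad
P_T=1,\quad P_t=\frac{s+P_{t+1}}{s+P_{t+1}+\rho^2},
\end{equation}
and $K_T=\Gamma_T/(1+\Gamma_T)$. Both updating maps are nondecreasing, $\Gamma_2\le\Gamma_1$, and $P_{T-1}\le P_T$. Hence $\Gamma_t$ is nonincreasing and $P_t$ is nondecreasing in $t$.

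These are the recursions of an observer who tracks an $AR(1)$ process with coefficient $\rho$ from the measurements $\omega_t+\eps_t$, starting from a flat prior. In units of $\sigma_\eps^2$, $\Gamma_t$ is the error variance in estimating $\omega_t$ from the measurements before $t$, and $P_t$ is the error variance from the measurements from $t$ onward. The number $K_T$ is the Kalman gain in period $T$.

\begin{theorem}[price of robustness]\label{thm:price}
Under Assumptions \ref{as:smooth} and \ref{as:bench}:
\begin{enumerate}
\item $\VI\le\VR\le\VD\le\VI/K_T$.
\item If $\rho_t=\rho$ for all $t$, then $\displaystyle \VD\le\VR\max_{1\le t\le T}\frac{\Gamma_t+1}{\Gamma_t+P_t}$.
\item For every $T\ge1$, $s>0$, $\rho>0$, and $t^*\in\{1,\dots,T\}$, there is a benchmark with $\rho_t=\rho$ in which the variances for the output elasticity satisfy
\[
\VI:\VR:\VD\;=\;\Gamma_{t^*}:(\Gamma_{t^*}+P_{t^*}):(\Gamma_{t^*}+1).
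\]
\end{enumerate}
In particular, for $\rho>0$ the constant in (ii) is attained, and $t^*=T$ gives $\VR=\VI/K_T$.
\end{theorem}

Part (i) allows any smooth law of motion. Taking $\rho=0$ gives $\VD\le(1+\sigma_\eps^2/\sigma_\xi^2)\VI$ without any information on its slope. Letting $\rho\downarrow0$ in (iii) shows that this constant is sharp as well.

The proof rests on one lemma for each recursion in \eqref{eq:kalman}. For a memoryless instrument $a$, write
\[
\bar a_t=\E[a_t\mid x_t],\qquad \Delta_t=\E[(a_t-\bar a_t)^2].
\]
Thus $\Delta_t$ measures how much of the instrument the state forgets within one period. The first lemma shows that this is the sole source of the cost of robustness, and that an instrument with large $\Delta_t$ has a large variance even under invertibility.

\begin{lemma}\label{lem:forward}
If $a$ is memoryless, then $Q(a)=\QI(a)+\sum_t\Delta_t$ and $\sum_t\Gamma_t\Delta_t\le\QI(a)$.
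\end{lemma}

\begin{proof}
Because $\rho_ta_{t+1}$ is a function of $x_t$, we have $\E[a_t-\rho_ta_{t+1}\mid x_t]=\bar a_t-\rho_ta_{t+1}$. This gives the identity. For $1\le t\le T$, minimizing over $\bar a_t$ pointwise gives
\[
\Gamma_t\bar a_t^2+(\bar a_t-\rho_ta_{t+1})^2\ge\frac{\Gamma_t}{1+\Gamma_t}\rho_t^2a_{t+1}^2\ge(\Gamma_{t+1}-s)a_{t+1}^2 .
\]
For $t=0$ we have $(\bar a_0-\rho_0a_1)^2=\rho_0^2a_1^2\ge(\Gamma_1-s)a_1^2$. Taking expectations and summing yields
\[
\QI(a)+\sum_{t=1}^T\Gamma_t\E[\bar a_t^2]\ge\sum_{t=1}^T\Gamma_t\E[a_t^2].
\]
Since $\Delta_t=\E[a_t^2]-\E[\bar a_t^2]$, the inequality follows.
\end{proof}

The second lemma shows that carrying the forgotten part into later instruments lowers its cost from $\Delta_t$ to at most $P_t\Delta_t$.

\begin{lemma}\label{lem:backward}
Let $a$ be memoryless. Among the instruments $\tilde a$ with $\E[\tilde a_t\mid x_{t-1}]=a_t$ for all $t$, there is one with
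\[
Q(\tilde a)\le\QI(a)+\sum_tP_t\Delta_t .
\]
If $\rho_t=\rho$ for all $t$, then all of them satisfy the reverse inequality.
\end{lemma}

\begin{proof}
Write $\tilde a_t=a_t+y_t$, where $y_t$ is a function of $x^{t-1}$ with $\E[y_t\mid x_{t-1}]=0$. Then $y_1=y_{T+1}=0$. The Markov property gives $\E[y_t\mid x_{t-1},x_t]=0$. Hence $n_t=a_t-\bar a_t+y_t$ satisfies
\[
\E[n_t\mid x_t]=0,\qquad \E[n_t^2]=\Delta_t+\E[y_t^2].
\]
We have $\tilde a_t-\rho_t\tilde a_{t+1}=(\bar a_t-\rho_ta_{t+1})+(n_t-\rho_ty_{t+1})$. The first term is a function of $x_t$ and the second has mean zero given $x_t$. Therefore
\[
Q(\tilde a)=\QI(a)+\sum_{t=1}^T\E\big[(n_t-\rho_ty_{t+1})^2+sy_{t+1}^2\big].
\]
Subtracting $\sum_tP_t\Delta_t=\sum_tP_t\E[n_t^2-y_t^2]$ and using $P_T=1$ gives
\[
Q(\tilde a)-\QI(a)-\sum_tP_t\Delta_t=\sum_{t=1}^{T-1}\E\big[(n_t-\rho_ty_{t+1})^2+(s+P_{t+1})y_{t+1}^2-P_tn_t^2\big].
\]
For given $n_t$, the integrand is minimized at $y_{t+1}=\rho_tn_t/(s+P_{t+1}+\rho_t^2)$, where it equals
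\[
\Big(\frac{s+P_{t+1}}{s+P_{t+1}+\rho_t^2}-P_t\Big)n_t^2\le0 .
\]
This $y_{t+1}$ is a square-integrable function of $x^t$ with mean zero given $x_t$. Choosing it for $t=1,\dots,T-1$ in turn proves the first claim. If $\rho_t=\rho$, then each minimum is zero, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
For $\VI$, the variable $b_t$ in \eqref{eq:foc} is a function of $x_t$. By the Markov property, the minimizer $a^*$ is therefore memoryless. Lemma \ref{lem:forward} and $\Gamma_t\ge\Gamma_T$ give $Q(a^*)\le(1+1/\Gamma_T)\QI(a^*)$, which proves (i).

For (ii), let $\tilde a$ be the minimizer for $\VR$ and put $a_t=\E[\tilde a_t\mid x_{t-1}]$. Since $d_t$ is a function of $x_{t-1}$, $a$ is normalized. By Lemma \ref{lem:forward}, $C=\QI(a)-\sum_t\Gamma_t\Delta_t\ge0$. The two lemmas give
\[
\frac{\VD}{\VR}\le\frac{Q(a)}{Q(\tilde a)}\le\frac{C+\sum_t(\Gamma_t+1)\Delta_t}{C+\sum_t(\Gamma_t+P_t)\Delta_t}\le\max_t\frac{\Gamma_t+1}{\Gamma_t+P_t},
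\]
where the last step uses $P_t\le1$. Example \ref{ex:tariff} proves (iii).
\end{proof}

\begin{example}[removal of an input tariff]\label{ex:tariff}
Capital is constant, $f=\beta v_t$ with $\beta\in(0,1)$, and $g(\omega)=\mu_\omega+\rho\omega$. The parameter is $\theta=(\beta,\mu_\omega,\rho)$, the true $\mu_\omega$ is zero, and $c=(1,0,0)^\top$. The initial $\omega_0$ is Gaussian with mean zero and positive variance.

The firm faces isoelastic demand, so that its planned log revenue is $\eta(\beta v_t+\omega_t)$ plus a constant, with $\eta\in(0,1)$. It pays the observed log input price $p^V_t$. In suitable units, profit maximization gives
\[
v_t=\kappa\omega_t+u_t,\qquad \kappa=\frac{\eta}{1-\eta\beta},\qquad u_t=-\frac{p_t^V}{1-\eta\beta}.
\]
Invertibility holds for $x_t=(v_t,u_t)$, and
\begin{equation}\label{eq:dexample}
d_t=\big(\E[u_t\mid x^{t-1}]-\rho u_{t-1},\;1,\;\omega_{t-1}\big)^\top .
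\end{equation}

Let $U\sim N(0,1)$ be independent of productivity. A firm-specific tariff evolves at rate $\rho$ and is abolished in period $t^*$, so that $u_t=-\rho^{t-t^*}U$ for $t<t^*$ and $u_t=0$ for $t\ge t^*$. The first component of $d_t$ is $U$ if $t=t^*$ and zero otherwise. Assumption \ref{as:bench} holds.

For an instrument $a$, let $\gamma_t=\E[a_tU]$. Normalization forces $\gamma_{t^*}=1$. Conversely, $a_t=\gamma_tU$ is a normalized instrument whenever $\gamma_{t^*}=1$. By the Cauchy--Schwarz inequality,
\[
Q(a)\ge\Big[s\sum_{t\le t^*}\gamma_t^2+\sum_{t<t^*}(\gamma_t-\rho\gamma_{t+1})^2\Big]+\Big[s\sum_{t>t^*}\gamma_t^2+\sum_{t\ge t^*}(\gamma_t-\rho\gamma_{t+1})^2\Big],
\]
with equality for $a_t=\gamma_tU$. Minimizing the first bracket over $\gamma_1,\dots,\gamma_{t^*-1}$, in this order, reproduces the recursion for $\Gamma_t$ and gives $\Gamma_{t^*}$. Minimizing the second over $\gamma_T,\dots,\gamma_{t^*+1}$ reproduces the recursion for $P_t$ and gives $P_{t^*}$. Thus $\VR=\sigma_\eps^2(\Gamma_{t^*}+P_{t^*})$.

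The variable $U$ is a function of $x_t$ for $t<t^*$ and is independent of $x_t$ for $t\ge t^*$. A memoryless instrument can therefore equal $\gamma_tU$ for $t\le t^*$, but must have $\gamma_t=0$ for $t>t^*$. The second bracket is then one, and $\VD=\sigma_\eps^2(\Gamma_{t^*}+1)$.

For the same reason, the first bracket remains a lower bound on $\QI(a)$. It is attained by $a_t=\gamma_tU$ for $t\le t^*$ and $a_t=0$ thereafter. Thus $\VI=\sigma_\eps^2\Gamma_{t^*}$. \hfill$\blacksquare$
\end{example}

The bound $\VR$ in this example does not rely on unusual productivity processes. Appendix \ref{app:price} shows that it persists if the researcher knows that productivity is a Gaussian $AR(1)$ process and that firms maximize profit subject to unobserved demand shocks.

\paragraph{Long panels.} The worst case in Theorem \ref{thm:price}(i) leaves no later periods in which to apply Lemma \ref{lem:backward}. In a long stationary panel this end effect is negligible. Call the benchmark \emph{stationary} if it is defined for all $t\ge0$, Assumption \ref{as:bench} holds for every $T$, $x_t$ is strictly stationary, and $h_t$ does not depend on $t$. The definitions of the three variances are unchanged.

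The monotone recursions \eqref{eq:kalman} converge to positive fixed points $\Gamma$ and $P$. Substitution shows that $\Gamma$ and $-P$ are the two roots of $y^2-(s+\rho^2-1)y-s$. Hence
\begin{equation}\label{eq:roots}
\Gamma P=s,\qquad \Gamma-P=s+\rho^2-1 .
\end{equation}

\begin{theorem}[long panels]\label{thm:long}
For every stationary benchmark with $|\rho_t|\ge\rho$,
\[
\limsup_{T\to\infty}\frac{\VR}{\VI}\le1+\frac{P}{\Gamma},\qquad \limsup_{T\to\infty}\frac{\VD}{\VI}\le1+\frac1\Gamma .
\]
The first constant is at most $2$ if and only if $(1-\rho^2)\sigma_\eps^2\le\sigma_\xi^2$. For every $s>0$ and $\rho\in(0,1)$, both ratios converge to their bounds in Example \ref{ex:stationary}.
\end{theorem}

\begin{example}[stationary input prices]\label{ex:stationary}
Take the technology and demand of Example \ref{ex:tariff} with stationary productivity. Let $u_t$ be an independent stationary Gaussian $AR(1)$ process with mean zero, variance one, and autocorrelation $\lambda=\rho/(1+\Gamma)$. \hfill$\blacksquare$
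\end{example}

Appendix \ref{app:price} proves Theorem \ref{thm:long}. For stationary $AR(1)$ productivity, the condition for a factor of at most two reads $\Var(\eps_t)\le\Var(\omega_t)$. If the two variances are equal, then \eqref{eq:roots} gives $\Gamma=P=\sqrt{1-\rho^2}$. The worst-case ratio $\VR/\VI$ is then $2$ for every $\rho$. The worst-case ratio $\VD/\VI$ is $2.40$ for $\rho=0.7$, $3.29$ for $\rho=0.9$, and $8.09$ for $\rho=0.99$.

\paragraph{Summary.} With optimal memoryless instruments, the DL procedure retains at least the fraction $K_T$ of the precision available under invertibility. No robust estimator can guarantee more across all benchmarks. In long stationary panels, the instrument \eqref{eq:opt} raises the guarantee from $\Gamma/(\Gamma+1)$ to $\Gamma/(\Gamma+P)$, and no robust estimator can raise it further.

\section{Lead of capital}\label{sec:lead}

So far, all estimators use the same covariates in step 1. The conventional procedure omits $k_{t+1}$ and thereby exploits an additional restriction. Write $x_t=(k_{t+1},x_t^\circ)$, where $x^\circ_t=(k_t,v_t,\dots)$, and suppose that $\omega_t$ is a function of $x_t^\circ$.

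Define $\QI^\circ$ and $\VI^\circ$ like $\QI$ and $\VI$, conditioning on $x^\circ_t$ in place of $x_t$. Where the proofs in Sections \ref{sec:lower} and \ref{sec:attain} concern $\VI$, they need only that $k_t$, $v_t$, and $\omega_t$ are functions of the conditioning variables. They therefore show that $\VI^\circ$ is the bound under this stronger form of invertibility.

\begin{theorem}\label{thm:lead}
Suppose that $\omega_t$ is a function of $x_t^\circ$, that $x_t^\circ$ is also Markov, and that $|\rho_t|\le\bar\rho$. Then
\[
\VR\le\VD\le\Big(1+\frac{1+\bar\rho^2}{s}\Big)\VI^\circ .
\]
For every $T\ge1$, $s>0$, and $\bar\rho>0$, this constant is the supremum of $\VR/\VI^\circ$ over such benchmarks.
\end{theorem}

\begin{proof}
As before, \eqref{eq:foc} shows that the minimizer $a$ for $\VI^\circ$ is memoryless. Thus $a_t$ is a function of $(x^\circ_{t-1},x^\circ_t)$. By the Markov property, $a_t$ and $a_{t+1}$ are independent given $x_t^\circ$. Hence
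\begin{align*}
Q(a)-\QI^\circ(a)&=\sum_t\E\big[\Var(a_t\mid x_t^\circ)+\rho_t^2\Var(a_{t+1}\mid x_t^\circ)\big]\\
&\le(1+\bar\rho^2)\sum_t\E[a_t^2]\le\frac{1+\bar\rho^2}{s}\QI^\circ(a).
\end{align*}
Example \ref{ex:capital} shows that the constant cannot be lowered.
\end{proof}

\begin{example}[small investment shock]\label{ex:capital}
Take the demand and productivity process of Example \ref{ex:tariff} with $\rho=\bar\rho$ and a constant input price. Let $f=\beta k_t+\beta_vv_t$ with $\beta_v\in(0,1)$ known, and let $\beta$ be the object of interest. Then $x_t^\circ=(k_t,v_t)$ is equivalent to $(k_t,\omega_t)$. Capital follows
\[
k_t=\rho k_{t-1}+U\,\mathbf 1\{t=T\},
\]
where $k_0\sim N(0,\sigma_k^2)$, $U\sim N(0,1)$, and productivity are mutually independent. Both $x_t$ and $x_t^\circ$ are Markov, and the first component of $d_t$ is $U\,\mathbf 1\{t=T\}$.

Every normalized instrument has $\E[a_TU]=1$ and $\E[a_{T-1}U]=0$. The Cauchy--Schwarz inequality gives $Q(a)\ge s+1+\rho^2$. The instrument with $a_T=U$ and all other entries zero is normalized and has
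\[
\QI^\circ(a)=s+\frac{1}{1+\rho^{2T}\sigma_k^2}.
\]
As $\sigma_k\to\infty$, the ratio $\VR/\VI^\circ$ therefore tends to $(s+1+\rho^2)/s$. \hfill$\blacksquare$
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Near an invertible benchmark with Markov observables and homoskedastic Gaussian shocks, an asymptotically linear estimator must use DL's moment function to avoid first-order bias. What remains to be chosen is the instrument, and the best one follows a simple recursion. The resulting loss of precision relative to invertibility has sharp bounds that involve only the variances of the shocks, the slope of the law of motion, and the length of the panel.

Several restrictions delimit these results. Normality is needed only to construct the paths, but homoskedasticity and the Markov property enter the constants. The bounds pertain to the conditional mean restrictions \eqref{eq:timing} with a period-specific first step. A researcher who also imposes a time-invariant first step or restricts higher moments of the productivity innovation works in a smaller model, where the constants may differ. Finally, the tradeoff between variance and second-order bias under a large failure of invertibility lies outside our analysis.

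\appendix
\section*{Appendix}

\section{Failure of invertibility and lower bound on variance}\label{app:lower}

\paragraph{Omitted proofs.}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Regard the benchmark variables $\omega_t=h_t(x_t)$, $\xi_t=\omega_t-g(\omega_{t-1};\theta^0)$, and $\eps_t=q_t-f_t(\theta^0)-\omega_t$ as fixed functions of the data. Let $C>0$ bound all $|\chi_t|$.

For real $\mu$, multiply the benchmark distribution of $x_t$ given $x^{t-1}$ by the density $\exp\{(\mu\xi_t-\mu^2/2)/\sigma_\xi^2\}$. Under the new distribution, $\xi_t$ is $N(\mu,\sigma_\xi^2)$. Let $X_t(\mu)$ be the new conditional mean of $\chi_t$. Then $|X_t|\le C$. The derivative of $X_t$ is the new conditional covariance of $\chi_t$ and $\xi_t$ divided by $\sigma_\xi^2$, so it is at most $C/\sigma_\xi$ in absolute value.

If $|\tau|\le\sigma_\xi/(2C)$ and $\theta_\tau\in\Theta$, then the contraction mapping theorem shows that
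\begin{equation}\label{eq:tilt}
\mu+\tau X_t(\mu)=g(\omega_{t-1}+\tau\chi_{t-1};\theta_\tau)-g(\omega_{t-1};\theta^0)
\end{equation}
has a unique solution $\mu_t$. As a limit of iterates, it is a measurable function of $x^{t-1}$. Put $\nu_t=f_t(\theta_\tau)-f_t(\theta^0)+\tau\chi_t$.

Define the economy $\tau$ as follows. Draw $x_0$ as in the benchmark, and draw each later $x_t$ from the new distribution with $\mu=\mu_t$. Let the $\eps_t-\nu_t$ be i.i.d.\ $N(0,\sigma_\eps^2)$ and independent of $x^T$. Then
\[
q_t=f_t(\theta_\tau)+(\omega_t+\tau\chi_t)+(\eps_t-\nu_t),
\]
and \eqref{eq:tilt} states that
\[
\E_\tau[\omega_t+\tau\chi_t\mid x^{t-1}]=g(\omega_{t-1}+\tau\chi_{t-1};\theta_\tau).
\]
Productivity $\omega_t+\tau\chi_t$ is a function of $x^t$, so \eqref{eq:model} and \eqref{eq:timing} hold.

The log likelihood ratio for one firm is
\begin{equation}\label{eq:lr}
\Big(\sum_t\frac{\mu_t\xi_t}{\sigma_\xi^2}+\sum_t\frac{\nu_t\eps_t}{\sigma_\eps^2}\Big)-\frac12\Big(\sum_t\frac{\mu_t^2}{\sigma_\xi^2}+\sum_t\frac{\nu_t^2}{\sigma_\eps^2}\Big).
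\end{equation}
By Assumption \ref{as:smooth} and \eqref{eq:tilt}, $|\mu_t/\tau|$ and $|\nu_t/\tau|$ are bounded by constant multiples of $1+|\omega_{t-1}|$ and $1+B_t$, respectively. As $\tau\to0$, we have pointwise that $\nu_t/\tau\to\phi_t$ and
\[
\mu_t/\tau\to\rho_{t-1}\chi_{t-1}+\delta^\top\dot g(\omega_{t-1})-\E[\chi_t\mid x^{t-1}]=\alpha_t .
\]
By dominated convergence, both limits hold in $L_2$ under the benchmark.

Hence the first parenthesis in \eqref{eq:lr}, divided by $\tau$, has mean zero and converges to $S$ in $L_2$. The second, divided by $\tau^2$, converges in $L_1$ to a variable with mean $\E[S^2]$. Set $\tau=r/\sqrt N$ and sum over firms. Chebyshev's inequality for the first part, and Markov's inequality and the law of large numbers for the second, give \eqref{eq:lan}.
\end{proof}

\section{Modification of DL instruments}\label{app:attain}

\paragraph{Omitted proofs.}

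\begin{proof}[Proof of Theorem \ref{thm:attain}]
Condition on the first half, and let $C$ denote constants that do not depend on $N$. We have
\begin{align*}
q_t-f_t(\tilde\theta)&=f_t(\theta)-f_t(\tilde\theta)+g(\omega_{t-1};\theta)+\xi_t+\eps_t,\\
q_{t-1}-\hat e_{t-1}&=f_{t-1}(\theta)-f_{t-1}(\tilde\theta)+\omega_{t-1}-\hat h_{t-1}+\eps_{t-1}.
\end{align*}
Expand $f_t$ and $f_{t-1}$ around $\tilde\theta$, and $g$ around $(\hat h_{t-1},\tilde\theta)$. The terms linear in $\omega_{t-1}-\hat h_{t-1}$ cancel, leaving
\begin{gather*}
m_t(\tilde\theta,\hat e)=\xi_t+\eps_t-\hat\rho_{t-1}\eps_{t-1}+\hat G_t^\top(\theta-\tilde\theta)+R_t,\\
|R_t|\le C\big\{(1+B_t+B_{t-1})|\tilde\theta-\theta|^2+(\hat h_{t-1}-\omega_{t-1})^2\big\}.
\end{gather*}
In \eqref{eq:onestep}, the term $\hat G_t^\top(\theta-\tilde\theta)$ turns the leading $\tilde\theta$ into $\theta$. Four approximations remain.

First, $\E|\hat A_tR_t|\le\|\hat A_t\|_2\|R_t\|_2=o_P(N^{-1/2})$. By Markov's inequality, the sample mean of $\hat A_tR_t$ is $o_P(N^{-1/2})$.

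Second, Assumption \ref{as:smooth} gives $\|\hat\rho_t-\rho_t\|_4=o_P(1)$. By H\"older's inequality, $\|\hat G_t-G_t\|_2=o_P(1)$. The sample mean of $\hat A_t\hat G_t^\top-A_tG_t^\top$ is therefore $o_P(1)$. Since $A_tG_t^\top$ is bounded in $L_{4/3}$, the law of large numbers shows that the sample mean of $\sum_t\hat A_t\hat G_t^\top$ is $M+o_P(1)$.

Third, by \eqref{eq:timing}, both $\hat A_t(\xi_t+\eps_t-\hat\rho_{t-1}\eps_{t-1})$ and $A_t(\xi_t+\eps_t-\rho_{t-1}\eps_{t-1})$ have mean zero. The $L_2$ norm of their difference is at most
\[
C\|\hat A_t-A_t\|_2+C\|A_t(\hat\rho_{t-1}-\rho_{t-1})\|_2 .
\]
This is $o_P(1)$, because $|A_t|^2$ is uniformly integrable and $\hat\rho_{t-1}-\rho_{t-1}$ is bounded and tends to zero in probability. By Chebyshev's inequality, the sample mean of the difference is $o_P(N^{-1/2})$.

Fourth, in the invertible case of (iii), $q_t-e_t=\eps_t$, and (ii) implies $\|\hat e_t-e_t\|_2=o_P(N^{-1/4})$. Write
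\[
\hat W_t(q_t-\hat e_t)-W_t\eps_t=(\hat W_t-W_t)\eps_t+W_t(e_t-\hat e_t)+(\hat W_t-W_t)(e_t-\hat e_t).
\]
The first two terms have mean zero and $L_2$ norm $o_P(1)$. The last has $L_1$ norm $o_P(N^{-1/2})$. The sample mean of their sum is thus $o_P(N^{-1/2})$.

The leading sample mean is $O_P(N^{-1/2})$ and $M^{-1}$ is bounded. Combining the four approximations and averaging over the two halves gives the result.
\end{proof}

\section{Price of robustness}\label{app:price}

\paragraph{Omitted proofs.}

\begin{proof}[Proof of Theorem \ref{thm:long}]
The bound for $\VD$ follows from Theorem \ref{thm:price}(i), and the condition for $P\le\Gamma$ from \eqref{eq:roots}. We now make the dependence of the variances on $T$ explicit.

\emph{Bound for $\VR$.} Place the minimizer for $\VI(T_1)$ on periods $0,\dots,T_1$ and a shifted copy of the minimizer for $\VI(T_2)$ on periods $T_1+1,\dots,T_1+T_2+1$, so that $a_{T_1+1}=0$. Any weighted average of the two is normalized. No term of $\QI$ involves both blocks, so the best weights give
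\[
\frac1{\VI(T_1+T_2+1)}\ge\frac1{\VI(T_1)}+\frac1{\VI(T_2)} .
\]
Extending an instrument by zeros leaves $\QI$ unchanged, so $\VI(T)$ is nonincreasing. The Cauchy--Schwarz inequality gives $\VI(T)\ge\sigma_\xi^2|c|^2/(T\,\E|d_1|^2)$. By Fekete's lemma, $(T+1)\VI(T)$ therefore has a finite positive limit. In particular, $\VI(T-j)/\VI(T)\to1$ for every fixed $j$.

Extend the minimizer for $\VI(T-j)$ by zeros to horizon $T$. It is memoryless and has $\Delta_t=0$ for $t>T-j$. The instrument $\tilde a$ of Lemma \ref{lem:backward} is normalized, because $d_t$ is a function of $x_{t-1}$. Using both lemmas, $\Gamma_t\ge\Gamma$, and the monotonicity of $P_t$, we obtain
\[
\VR(T)\le\big(1+P_{T-j}/\Gamma\big)\VI(T-j).
\]
The number $P_{T-j}$ depends only on $j$ and tends to $P$. Let $T\to\infty$ and then $j\to\infty$.

\emph{Sharpness.} In Example \ref{ex:stationary}, $0<\lambda<\rho$, and the first component of \eqref{eq:dexample} is $(\lambda-\rho)u_{t-1}$. From \eqref{eq:kalman} and \eqref{eq:roots},
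\[
s+\rho^2+P=1+\Gamma,\qquad P=1-(1+\Gamma)\lambda^2,\qquad s+(\rho-\lambda)^2=\Gamma(1-\lambda^2).
\]
Define $C_T=\sigma_\eps^2(1-\lambda^2)/\{T(\rho-\lambda)^2\}$.

For $\VI$, the instrument $a_t=u_{t-1}/\{T(\lambda-\rho)\}$ is normalized. Since $\E[u_{t-1}\mid x_t]=\lambda u_t$,
\[
\QI(a)=\frac{Ts+(T-1)(\rho-\lambda)^2+\rho^2+\lambda^2}{T^2(\rho-\lambda)^2}.
\]
Hence $\limsup\VI/C_T\le\Gamma$.

For $\VR$, apply Proposition \ref{prop:opt}. Here $\pi_t=P_t$, and $H_t\to1+\Gamma$ and $\lambda_t\to\lambda$ as $T-t\to\infty$. The first component of $D_t$ is $(\lambda-\rho)F_tu_{t-1}$, where $F_T=1$ and $F_t=1+\lambda\lambda_tF_{t+1}$. Thus $F_t\to1/(1-\lambda^2)$. The other components are uncorrelated with the first, so $J$ is block diagonal and
\[
\frac{J_{11}}{T}\to\frac{(\rho-\lambda)^2}{(1+\Gamma)(1-\lambda^2)^2}.
\]
Hence $\VR/C_T\to(1+\Gamma)(1-\lambda^2)=\Gamma+P$.

For $\VD$, let $a$ be normalized and memoryless, and put $\gamma_t=\E[a_tu_{t-1}]$. Then $\sum_t\gamma_t=1/(\lambda-\rho)$. Every $\E[u_j\mid x_{t-1}]$ is a multiple of $u_{t-1}$, so the projection of $a_t$ on the span of $u_0,\dots,u_T$ is $\gamma_tu_{t-1}$. Projection does not increase any term of $Q$. Therefore
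\[
Q(a)\ge(s+1+\rho^2)\sum_t\gamma_t^2-2\rho\lambda\sum_t\gamma_t\gamma_{t+1}\ge\frac{s+1+\rho^2-2\rho\lambda}{T(\rho-\lambda)^2}.
\]
The last numerator equals $(\Gamma+1)(1-\lambda^2)$, so $\VD/C_T\ge\Gamma+1$.

Together with the upper bounds, these three calculations give $\VR/\VI\to1+P/\Gamma$ and $\VD/\VI\to1+1/\Gamma$.
\end{proof}

\paragraph{Gaussian alternatives in Example \ref{ex:tariff}.} Fix numbers $l_0,\dots,l_T$. In the proof of Lemma \ref{lem:path}, use the shifts
\[
\mu_t=-\frac{\tau(l_t-\rho l_{t-1})U}{1-\tau\kappa},\qquad \nu_t=\tau(u_t+l_tU).
\]
The resulting data come from an economy with elasticity $\beta+\tau$ and productivity $\omega^\tau_t=(1-\tau\kappa)\omega_t+\tau l_tU$. Its innovation
\[
\omega_t^\tau-\rho\omega^\tau_{t-1}=(1-\tau\kappa)(\xi_t-\mu_t)
\]
is Gaussian with mean zero and independent of the past. The input $v_t$ is linear in $(\omega_t^\tau,U)$. Because the first-order condition is log-linear, $v_t$ maximizes profit under an unobserved shock to log revenue that is affine in $(\omega_t^\tau,U)$.

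The likelihood ratio is again \eqref{eq:lr}, so \eqref{eq:lan} holds with $\delta=(1,0,0)^\top$ and $\phi_t=u_t+l_tU$. By the choice of $l_t$, $\phi_t$ can be any multiple of $U$. The minimizer for $\VR$ in Example \ref{ex:tariff} consists of multiples of $U$, and \eqref{eq:foc} then shows that its multiplier is proportional to $(1,0,0)^\top$. Up to scale, these economies thus contain the least favorable direction in the proof of Theorem \ref{thm:lower}, and the bound $\VR$ holds within them.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Ackerberg, D., Caves, K. and Frazer, G. (2015), Identification properties of recent production function estimators, \emph{Econometrica} 83, 2411--2451.
\item Ackerberg, D., Chen, X., Hahn, J. and Liao, Z. (2014), Asymptotic efficiency of semiparametric two-step GMM, \emph{Review of Economic Studies} 81, 919--943.
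\item Ai, C. and Chen, X. (2012), The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions, \emph{Journal of Econometrics} 170, 442--457.
\item Andrews, I., Gentzkow, M. and Shapiro, J. (2017), Measuring the sensitivity of parameter estimates to estimation moments, \emph{Quarterly Journal of Economics} 132, 1553--1592.
\item Arga\~naraz, F. (2025), Automatic debiased machine learning of structural parameters with general conditional moments, arXiv:2512.08423.
\item Armstrong, T. and Koles\'ar, M. (2021), Sensitivity analysis using approximate moment condition models, \emph{Quantitative Economics} 12, 77--108.
\item Blundell, R. and Bond, S. (2000), GMM estimation with persistent panel data: An application to production functions, \emph{Econometric Reviews} 19, 321--340.
\item Chamberlain, G. (1992), Comment: Sequential moment restrictions in panel data, \emph{Journal of Business and Economic Statistics} 10, 20--26.
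\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018), Double/debiased machine learning for treatment and structural parameters, \emph{Econometrics Journal} 21, C1--C68.
\item Doraszelski, U. and Li, L. (2025a), Production function estimation without invertibility: Imperfectly competitive environments and demand shocks, arXiv:2506.13520.
\item Doraszelski, U. and Li, L. (2025b), A generalized control function approach to production function estimation, arXiv:2511.21578.
\item Hahn, J., Liao, Z. and Ridder, G. (2021), Identification and the influence function of Olley and Pakes' (1996) production function estimator, working paper.
\item Hayashi, F. and Sims, C. (1983), Nearly efficient estimation of time series models with predetermined, but not exogenous, instruments, \emph{Econometrica} 51, 783--798.
\item Keane, M. and Runkle, D. (1992), On the estimation of panel-data models with serial correlation when instruments are not strictly exogenous, \emph{Journal of Business and Economic Statistics} 10, 1--9.
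\item Levinsohn, J. and Petrin, A. (2003), Estimating production functions using inputs to control for unobservables, \emph{Review of Economic Studies} 70, 317--341.
\item Olley, G. S. and Pakes, A. (1996), The dynamics of productivity in the telecommunications equipment industry, \emph{Econometrica} 64, 1263--1297.
\item Utamaru, R. (2026), Nonparametric identification and estimation of production functions invariant to productivity dynamics, arXiv:2604.04458.
\item van der Vaart, A. and Wellner, J. (1996), \emph{Weak Convergence and Empirical Processes}, Springer, New York.
\end{list}

\end{document}
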